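\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\title{A Short Analysis of InfTDA: Errors Do Not Accumulate Along the Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the utility and privacy theorem for \texttt{InfTDA} (Boninsegna, 2025), a TopDown mechanism that releases a differentially private synthetic dataset for hierarchical queries. The proof uses no optimality property of the post-processing. It rests on one alternative: either the post-processing moves every noisy count by a small amount, or all siblings are underestimated and none can have a larger error than their parent. This gives the original bound with its exact constants. One more line improves the error at level $k$ of a hierarchy of depth $d$ from $\tilde O(\sqrt{k^3d})$ to $\tilde O(\sqrt{kd})$, a rate that Boninsegna left open.
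\end{abstract}

\section{Introduction}
Let $D$ be a dataset of $n$ records, each with $d$ categorical features. A $k$-hierarchical query fixes the values of the first $k$ features and counts the matching records. The mechanism \texttt{InfTDA} \cite{bs,b} perturbs these counts with discrete Gaussian noise. It then works from the coarsest level to the finest, using a procedure called \texttt{IntOpt} to make the counts consistent non-negative integers. The main theorem of \cite{b} states that the resulting dataset is private and answers the $k$-hierarchical queries with maximum error $\tilde O(\sqrt{k^3d})$. Our goal is a simpler proof of that theorem.

\paragraph{Related Work}
Hay et al.\ \cite{hay} enforced consistency on a tree of noisy counts by least squares, and the US Census TopDown algorithm \cite{census} also imposes non-negativity and integrality. The closest works are those of Boninsegna and Silvestri \cite{bs} and Boninsegna \cite{b}, which share the only earlier proof of the theorem that we know. That proof relies on \texttt{IntOpt} being an exact minimiser of the Chebyshev distance to the noisy counts. It builds a feasible competitor from the true counts, through a case analysis and a redistribution argument, and compares the minimiser with it. We keep its outer scheme: a recurrence from parent to child, and a union bound.

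Two of our ingredients have relatives elsewhere. Without non-negativity, a top-down least-squares step divides the parent's error equally among the children, as used by Cohen et al.\ \cite{cohen} and by Lebeda, Pagh and Sejer \cite{lps}. He, Vershynin and Zhu \cite{hvz} obtain Wasserstein guarantees from a consistency step whose output is coordinatewise comparable with the noisy counts. We use comparability with the true counts.

\paragraph{Contributions}
We read the error of \texttt{IntOpt} directly from its loop (Lemma~\ref{lem:step}). This removes both the optimality of \texttt{IntOpt} and the construction of a competitor from the argument. The only results we import are two standard inequalities for the discrete Gaussian and the basic properties of R\'enyi divergence.

The shorter argument also proves more. First, it shows that the unmodified mechanism has error $\tilde O(\sqrt{kd})$, which answers the question at the end of \cite{b}.\footnote{If the mechanism may be changed, this rate also follows from the familiar device of fitting one table to all noisy counts at once, in the spirit of \cite{barak}. The point here is that \texttt{InfTDA} already attains it.} Second, it justifies the stated failure probability $\beta$. The proof in \cite{b} applies a one-sided tail bound to absolute values, so as written it gives $2\beta$. We use Lemma~\ref{lem:tail} in its place.

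\section{Preliminaries}
\paragraph{Hierarchical Queries and Their Tree}
Let $D\in(\mathcal X_1\times\dots\times\mathcal X_d)^n$, where each $\mathcal X_i$ is finite and $|\mathcal X_i|\ge2$. The nodes at level $\ell$ are the prefixes $V_\ell=\mathcal X_1\times\dots\times\mathcal X_\ell$, and the root $u_0$ is the empty prefix. The children $\mathcal C(u)$ of a node $u$ are its extensions by one feature. We write $q_u(D)$ for the number of records that begin with $u$, so the $k$-hierarchical queries are the $q_u$ with $u\in V_k$. Clearly $q_{u_0}(D)=n$, and $q_u(D)=\sum_{v\in\mathcal C(u)}q_v(D)$ at every internal node.

\paragraph{Differential Privacy}
Two datasets are neighbours if one arises from the other by replacing a record, so $n$ is public. A mechanism is $\rho$-zCDP \cite{zcdp} if, for every $\alpha>1$, its output distributions on neighbours have R\'enyi divergence $\mathrm D_\alpha$ at most $\alpha\rho$. This divergence is additive over independent coordinates and does not increase under post-processing.

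\paragraph{Discrete Gaussian}
Let $f(s)=e^{-s^2/(2\sigma^2)}$. The distribution $\mathcal N_{\mathbb Z}(\mu,\sigma^2)$ gives each integer $j$ a probability proportional to $f(j-\mu)$. We use the following facts \cite[Proposition 5 and Lemma 6, arXiv numbering]{cks}:
\begin{align}
\mathrm D_\alpha\big(\mathcal N_{\mathbb Z}(\mu,\sigma^2)\,\big\|\,\mathcal N_{\mathbb Z}(\nu,\sigma^2)\big)&\le\frac{\alpha(\mu-\nu)^2}{2\sigma^2}&&\text{for }\mu,\nu\in\mathbb Z,\ \alpha>1,\label{eq:renyi}\\
\sum_{s\in\mathbb Z+r}f(s)&\le\sum_{s\in\mathbb Z}f(s)&&\text{for }r\in\mathbb R.\label{eq:coset}
\end{align}

\section{The TopDown Mechanism and Its Guarantee}
\paragraph{InfTDA}
Algorithm~\ref{alg} restates Algorithm 1 of \cite{b}. The original saves time by skipping the subtree below any node with $\bar q_u=0$. We process the whole tree, which gives the same output because $\texttt{IntOpt}(\mathbf x,0)=\mathbf 0$ by Observation~\ref{obs} below.

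\begin{algorithm}[ht]
\caption{\texttt{InfTDA} and \texttt{IntOpt} \cite{bs,b}}\label{alg}
\begin{algorithmic}[1]
\Procedure{\texttt{InfTDA}}{$D,\rho$}
\State $\tilde q_v\gets q_v(D)+Z_v$ for all $v\ne u_0$, with independent $Z_v\sim\mathcal N_{\mathbb Z}(0,\sigma^2)$ and $\sigma^2=d/\rho$
\State $\bar q_{u_0}\gets n$
\For{each internal node $u$, level by level from the root}
\State $(\bar q_v)_{v\in\mathcal C(u)}\gets\texttt{IntOpt}\big((\tilde q_v)_{v\in\mathcal C(u)},\bar q_u\big)$
\EndFor
\State \Return the dataset $\tilde D$ with $\bar q_v$ copies of each $v\in V_d$
\EndProcedure
\Statex
\Procedure{\texttt{IntOpt}}{$\mathbf x\in\mathbb Z^m,\ c\in\mathbb N_0$}
\State $z_i\gets\max\big(\lceil(c-\sum_jx_j)/m\rceil,\,-x_i\big)$ for all $i$
\For{$t=\|\mathbf z\|_\infty,\ \|\mathbf z\|_\infty+1,\dots$ (with the initial $\mathbf z$)}\Comment{``pass $t$''}
\For{each $i$, in ascending order of $x_i$}
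\State $\Delta\gets\sum_j(x_j+z_j)-c$
\State \textbf{if} $\Delta\le0$ \textbf{then return} $\mathbf x+\mathbf z$
\State $z_i\gets\max(z_i-\Delta,\,-x_i,\,-t)$
\EndFor
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Utility and Privacy of \texttt{InfTDA}]\label{thm}
\texttt{InfTDA} is $\rho$-zCDP, and its output has $|\tilde D|=n$. Given $k\in\{1,\dots,d\}$ and $\beta\in(0,1)$, put
\[
T_\ell=\sqrt{\frac{8d}{\rho}\log\left(\frac{k\prod_{i=1}^{\ell}|\mathcal X_i|}{\beta}\right)}\qquad(\ell=1,\dots,k).
\]
Then
\[
\Pr\left[\max_{u\in V_k}\big|q_u(D)-q_u(\tilde D)\big|\le\min\left(\sum_{\ell=1}^kT_\ell,\ 2T_k\right)\right]\ge1-\beta.
\]
\end{theorem}
With the bound $\sum_\ell T_\ell$ alone, this is Theorem 1 of \cite{b}.

\begin{proof}
Replacing a record changes at most $2d$ counts, each by one. By \eqref{eq:renyi} and additivity, the distributions of $(\tilde q_v)_{v\neq u_0}$ on neighbours have divergence at most $2d\cdot\alpha/(2\sigma^2)=\alpha\rho$. The output is a function of these values and $n$, so it is $\rho$-zCDP.

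By Observation~\ref{obs}, the $\bar q_u$ are non-negative integers and children sum to their parent. Hence $q_u(\tilde D)=\bar q_u$ at every node, and in particular $|\tilde D|=n$. The error bound is proved in Appendix~\ref{app}.
\end{proof}

\paragraph{IntOpt}
Write $\mathbf y=\mathbf x+\mathbf z$ for the current vector and $\Delta=\sum_iy_i-c$ for its current surplus.

\begin{observation}\label{obs}
An update in pass $t$ never increases $z_i$ and leaves $z_i\ge-t$. If pass $t$ ends with $\Delta>0$, then at that moment
\begin{equation}\label{eq:pass}
y_i=\max(0,\,x_i-t)\quad\text{for all }i.
\end{equation}
The procedure terminates and returns $\mathbf y\in\mathbb N_0^m$ with $\sum_iy_i=c$.
\end{observation}
\begin{proof}
The inequalities $\Delta\ge0$ and $z_i\ge\max(-x_i,-t)$ hold initially and are preserved by every step. They imply that $\mathbf y\ge\mathbf 0$ and that no update increases $z_i$. Each update either makes $\Delta=0$ or sets $z_i=\max(-x_i,-t)$, which gives \eqref{eq:pass}. For $t\ge\max_ix_i$, equation \eqref{eq:pass} would give $\Delta=-c\le0$. So $\Delta$ eventually reaches $0$.
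\end{proof}

\section{Conclusions and Open Questions}
The errors of \texttt{InfTDA} do not add up along the hierarchy: the sum in the bound of \cite{b} may be replaced by twice its last term. For fixed $\rho$, $\beta$ and bounded $|\mathcal X_i|$, this is $O(\sqrt{kd})$.

Our proof uses the particular vector that \texttt{IntOpt} returns. This is unavoidable, because the stated constants fail for an arbitrary Chebyshev minimiser. To see this, take $d=k=1$, true counts $(2,2,2)$, $p=e^{-\rho/2}$ and $\beta=4p$ with $\rho\to\infty$, so that $T_1<2$. With probability $(6-o(1))p>\beta$, the noise is a permutation of $\pm(1,0,0)$. One of the feasible vectors at the minimum distance $1$ then has the corresponding error $\pm(2,-1,-1)$.

We do not know whether a similar argument applies to the full Census algorithm \cite{census}, in which each node carries a histogram subject to further constraints.

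\begin{thebibliography}{10}
\bibitem{bs} F. Boninsegna and F. Silvestri. Differentially private release of hierarchical origin/destination data with a TopDown approach. \emph{Proceedings on Privacy Enhancing Technologies}, 2025(3):29--43.
\bibitem{b} F. Boninsegna. InfTDA: A simple TopDown mechanism for hierarchical differentially private counting queries. arXiv:2505.05347, 2025.
\bibitem{hay} M. Hay, V. Rastogi, G. Miklau and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. \emph{Proc.\ VLDB Endow.}, 3(1--2):1021--1032, 2010.
\bibitem{census} J. M. Abowd et al. The 2020 Census Disclosure Avoidance System TopDown Algorithm. \emph{Harvard Data Science Review}, Special Issue 2, 2022.
\bibitem{cohen} A. Cohen, M. Duchin, JN Matthews and B. Suwal. Census TopDown: The impacts of differential privacy on redistricting. \emph{FORC}, 2021. arXiv:2203.05085.
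\bibitem{lps} C. J. Lebeda, R. Pagh and S. Sejer. Improved consistent release of hierarchical counts. arXiv:2612.28307, 2026.
\bibitem{hvz} Y. He, R. Vershynin and Y. Zhu. Algorithmically effective differentially private synthetic data. \emph{COLT}, 2023. arXiv:2302.05552.
\bibitem{barak} B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry and K. Talwar. Privacy, accuracy, and consistency too: A holistic solution to contingency table release. \emph{PODS}, 2007.
\bibitem{zcdp} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem{cks} C. L. Canonne, G. Kamath and T. Steinke. The discrete Gaussian for differential privacy. \emph{Journal of Privacy and Confidentiality}, 12(1), 2022. arXiv:2004.00010.
\end{thebibliography}

\appendix
\section{Utility of \texttt{InfTDA}}\label{app}
The first lemma controls the noise. It adapts to the integers the textbook shifting proof of $\Pr[|G|>r]\le f(r)$ for a continuous Gaussian $G$.

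\begin{lemma}\label{lem:tail}
For $Z\sim\mathcal N_{\mathbb Z}(0,\sigma^2)$ and $w\in\mathbb N_0$,
\[
\Pr\big[Z\notin[-\lfloor w/2\rfloor,\lceil w/2\rceil]\big]\le e^{-(w+1)^2/(8\sigma^2)}.
\]
\end{lemma}
\begin{proof}
Let $r=(w+1)/2$. The integers outside the interval are those with $j>r$ or $j\le-r$. Move each of them a distance $r$ towards the origin. Since $2r\in\mathbb Z$, this is a bijection $j\mapsto s$ onto $\mathbb Z+r$. As $|j|=r+|s|$, we have $f(j)\le f(r)f(s)$. Summing and applying \eqref{eq:coset} bounds the probability by $f(r)$.
\end{proof}

The second lemma controls one call to \texttt{IntOpt}.

\begin{lemma}\label{lem:step}
Let $\mathbf q\in\mathbb N_0^m$ and $c\in\mathbb N_0$ satisfy $|c-\sum_iq_i|\le E$. Let $\mathbf x\in\mathbb Z^m$ satisfy $-a\le x_i-q_i\le b$ for all $i$, where $0\le a\le b$ are integers. Then $\mathbf y=\textnormal{\texttt{IntOpt}}(\mathbf x,c)$ satisfies
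\[
\|\mathbf y-\mathbf q\|_\infty\le\max\big(E,\ a+b+\lceil E/m\rceil\big).
\]
\end{lemma}
\begin{proof}
Put $h=\lceil E/m\rceil$ and $J=[-(b+h),\,a+h]$. The number $(c-\sum_jx_j)/m$ lies in $J$, and so does its ceiling. Also $-x_i\le a$. Hence every $z_i$ starts in $J$, and the first pass has $t\le b+h$.

Suppose that $\Delta$ reaches $0$ no later than pass $b+h$. By Observation~\ref{obs}, every $z_i$ stays in $J$. Adding $x_i-q_i\in[-a,b]$ gives $|y_i-q_i|\le a+b+h$.

Otherwise pass $b+h$ ends with $\Delta>0$, and \eqref{eq:pass} gives $y_i=\max(0,x_i-b-h)\le q_i$ for all $i$. Later updates do not increase $y_i$. The final differences $q_i-y_i$ are therefore non-negative, and their sum is $\sum_iq_i-c\le E$. So each is at most $E$.
\end{proof}

\begin{proof}[Proof of the error bound in Theorem~\ref{thm}]
Let $w_\ell=\lfloor T_\ell\rfloor$. By Lemma~\ref{lem:tail}, the noise at a node of level $\ell\le k$ falls outside $[-\lfloor w_\ell/2\rfloor,\lceil w_\ell/2\rceil]$ with probability at most
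\[
e^{-T_\ell^2/(8\sigma^2)}=\frac{\beta}{k|V_\ell|}.
\]
By a union bound, with probability at least $1-\beta$ this happens at no node of levels $1,\dots,k$. Fix such an outcome.

Let $E_\ell=\max_{u\in V_\ell}|\bar q_u-q_u(D)|$. These are integers, and $E_0=0$. Applying Lemma~\ref{lem:step} to the $m=|\mathcal X_\ell|\ge2$ children of each node of level $\ell-1$ gives
\[
E_\ell\le\max\big(E_{\ell-1},\ w_\ell+\lceil E_{\ell-1}/2\rceil\big)\qquad(\ell=1,\dots,k).
\]
The right side is at most $E_{\ell-1}+w_\ell$, so $E_k\le\sum_{\ell=1}^kT_\ell$. Since $w_\ell\le w_k$, it is also at most $2w_k$ whenever $E_{\ell-1}\le2w_k$. By induction, $E_k\le2w_k\le2T_k$.
\end{proof}

\end{document}
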